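# Exact and Stable Axioms for Generalized Representers

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized representers score a training sample by multiplying a global importance with a kernel similarity to the test point. Tsai, Yeh and Ravikumar state that five axioms characterize this class for scalar models. We show that their statement fails in both directions, and we replace it with a stronger result. Two axioms characterize generalized representers in every output dimension, with importances of any sign and at all test points. For scalar models, so do four independent axioms close to the original ones. Both characterizations have stable versions with optimal constants that do not depend on the number of training samples. In particular, a scalar explanation with cycle defect $\kappa$ and group defect $\rho$ is within logarithmic distance $\kappa+\rho$ of the class. No such bound holds under the original determinant axiom. Finally, we characterize explanations that use several kernels, as TracIn does, and show that two kernels always suffice.

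## 1 Introduction

Sample based explanations attribute a prediction to the data on which the model was trained. Influence functions [2], representer points [3] and TracIn [4] are well-known examples. Comparing them by retraining is expensive, so it is useful to know what form an explanation must take once it has certain properties.

Tsai, Yeh and Ravikumar [1] proposed an answer. Their main result [1, Theorem 7] states that an explanation satisfies five axioms if and only if it is a *generalized representer* $\alpha_iK(x_i,x)$, with real weights $\alpha_i$ and a continuous positive semidefinite kernel $K$. The statement concerns scalar outputs, one kernel, and axioms that hold exactly. It also needs correction. The axioms exclude negative importances, and they admit explanations that no kernel produces (Proposition 1).

In this work we correct the theorem and remove all three restrictions.

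- **Any output dimension.** Generalized representers are exactly the continuous explanations that satisfy one further axiom, *parsimony*. For scalar outputs we also give a characterization in the style of [1] (Theorem 5).
- **Approximate axioms.** For scalar outputs, two defects determine the distance to the class, in relative error at every test point: it lies between $\max(\kappa/2,\rho)$ and $\kappa+\rho$. The upper bound is optimal for all values of the defects (Theorem 8). It has no analogue under the determinant axiom of [1] (Theorem 9). In any output dimension, the squared RKHS distance *equals* the parsimony defect (Theorem 11).
- **Any number of kernels.** Sums of generalized representers with aligned importances are characterized by continuity and self-explanation alone, and two summands suffice (Theorem 12).

### 1.1 Related work

**Axioms for sample based explanations:** The closest work is [1], which introduced generalized representers and the five axioms. It also describes vector-valued and multiple-kernel versions, without characterizing them. We know of no later correction or strengthening of its theorem.

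**Symmetrizable matrices:** The link between cycle identities and diagonal symmetrization goes back to Kolmogorov [5] and Parter and Youngs [6]. Its approximate form is the standard duality between cycle means and potentials; see, for example, [7]. Al Ahmadieh [8] describes the matrices that have the same principal minors as a symmetric matrix. These results do not say when an *approximately* symmetrizable matrix is close to a positive semidefinite one, which is the main difficulty in Theorem 8.

**Sign conditions and duality:** Our group axiom adapts the sign non-reversal property of Fiedler and Pták [9]. Its randomized form is modeled on criteria for diagonal stability [10, 11]. Parsimony is a first-order Pareto condition in the spirit of the proper efficiency of Kuhn and Tucker [12]. The proofs borrow the Nyström formula [13], an eigenvector argument for copositivity [14], and the $P$-matrix completion of Johnson and Kroschel [15].

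## 2 Problem Definition

Fix a model $f:\mathbb R^d\to\mathbb R^c$ and a training set with distinct inputs $x_1,\dots,x_n$. An *explanation* is a tuple of functions $\phi_i(x)=\phi(f,x_i\to x)\in\mathbb R^c$. Sample $i$ is *active* if $\phi_i(x_i)\ne0$, and $\mathcal I$ is the set of active samples. When $c=1$ we write $A_{ij}=\phi_i(x_j)$.

A *kernel* is a continuous map $K:\mathbb R^d\times\mathbb R^d\to\mathbb R^{c\times c}$ whose finite block Gram matrices are symmetric positive semidefinite (PSD). Its reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ contains every $K(\cdot,x)v$ and satisfies $\langle u,K(\cdot,x)v\rangle_K=v^\top u(x)$ [16]. The explanation is a *generalized representer* if, for some kernel $K$ and some $\alpha_i\in\mathbb R^c$,

$$\phi_i(x)=K(x,x_i)\alpha_i\qquad\text{for all } i\in[n],\ x\in\mathbb R^d.$$

As in the examples of [1], the kernel may depend on the model and the training set.

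## 3 Axioms for Sample based Explanations

We first recall the axioms of [1]. The first two make sense for every $c$, and the others assume $c=1$.

- *Continuity:* each $\phi_i$ is continuous.
- *Self-explanation:* $\phi_i(x_i)=0$ implies $\phi_i\equiv0$.
- *Symmetric zero:* for $i,j\in\mathcal I$, $A_{ij}=0$ implies $A_{ji}=0$.
- *Symmetric cycle:* $\prod_{l=1}^kA_{t_lt_{l+1}}=\prod_{l=1}^kA_{t_{l+1}t_l}$ whenever $t_{k+1}=t_1$.
- *Irreducibility:* every principal minor of $A$ is nonnegative.

**Proposition 1.** *Let $c=d=1$.*

*(a) The generalized representer with $n=1$ and $\phi_1\equiv-1$ violates irreducibility.*

*(b) Let $\phi(z\to x)=-|zx|$ if $z<0<x$, and $\phi(z\to x)=|zx|$ otherwise. This rule satisfies the five axioms on every training set. It is not a generalized representer on $\{1,-1\}$.*

*(c) For $n=2$, the explanation $\phi_i(x)=1+i\min_j|x-x_j|$ satisfies the five axioms and has a PSD matrix $A$. It is not a generalized representer.*

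Part (a) matters in practice, since under logistic loss the importances have the signs of the labels. Parts (b) and (c) point to two missing requirements, which we now supply.

**Definition 2 (Symmetric Sign Axiom).** A scalar explanation satisfies the symmetric sign axiom iff $\operatorname{sign}(A_{ij}A_{jj})=\operatorname{sign}(A_{ji}A_{ii})$ for all $i,j$, where $\operatorname{sign}0=0$.

In words, sample $i$ reinforces the effect of $j$ on itself exactly when $j$ does the same for $i$.

**Definition 3 (Group Self-Explanation Axiom).** A scalar explanation satisfies the group self-explanation axiom iff, for every $\beta\in\mathbb R^n$ and $u=\sum_i\beta_i\phi_i$,

$$\beta_j\phi_j(x_j)\,u(x_j)\le0\ \text{ for all } j\quad\Longrightarrow\quad u\equiv0.$$

A weighted group that has any effect must therefore move some member in the direction in which that member moves itself. For a group of one, this is self-explanation.

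The last axiom applies to every $c$. Let

$$V=\operatorname{span}\{\phi_1,\dots,\phi_n\},\qquad V_i=\{u\in V:u(x_i)=0\}.$$

A *query* is a finite combination $q(u)=\sum_lv_l^\top u(z_l)$ of test outputs, such as a class margin or a difference between two test points.

**Definition 4 (Parsimony Axiom).** An explanation satisfies the parsimony axiom iff the following holds for all $u_1\in V_1,\dots,u_n\in V_n$: if $\sum_iq(\phi_i)q(u_i)\le0$ for every query $q$, then equality holds for every $q$.

Replacing $\phi_i$ by $\phi_i+tu_i$ keeps each sample's effect on itself. The sum above is half the derivative at $t=0$ of $\sum_iq(\phi_i+tu_i)^2$, the squared size of the attributions to $q$. Parsimony says that, to first order, such a change cannot shrink the attributions to one query without enlarging those to another.

**Theorem 5.** *For every $c\ge1$, the following are equivalent.*

*(i) $\phi$ is a generalized representer.*

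*(ii) $\phi$ satisfies continuity and parsimony.*

*When $c=1$, they are also equivalent to:*

*(iii) $\phi$ satisfies continuity, symmetric sign, symmetric cycle and group self-explanation.*

*No axiom in (iii) follows from the other three.*

Adding the efficiency axiom $\sum_i\phi_i=f$ of [1] then gives $f=\sum_iK(\cdot,x_i)\alpha_i$, now also for vector-valued models.

## 4 Deriving Generalized Representers Given Approximate Axioms

Computed explanations seldom satisfy exact identities. This section determines how far they can be from the class. Throughout, some $\phi_i$ is nonzero.

### 4.1 Error 1: Relative Error at Every Test Point

Let $c=1$. Two explanations are *$\delta$-close* if, for every $i$ and $x$, we have $\hat\phi_i(x)=e^\theta\phi_i(x)$ with some $|\theta|\le\delta$. Let $\operatorname{dist}(\phi)$ be the infimum of those $\delta$ for which $\phi$ is $\delta$-close to a generalized representer.

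Call $\phi$ *regular* if it satisfies continuity, self-explanation and symmetric sign. The last two depend only on signs, so they are necessary for the distance to be finite. We define two defects for regular explanations.

**Definition 6 (Cycle defect).** The cycle defect is

$$\kappa=\sup\ \frac1k\sum_{l=1}^k\log\left|\frac{A_{t_lt_{l+1}}}{A_{t_{l+1}t_l}}\right|,$$

over all closed walks $t_1,\dots,t_{k+1}=t_1$ in $\mathcal I$ along nonzero entries of $A$. Loops are allowed, so $0\le\kappa<\infty$.

**Definition 7 (Group defect).** A *random group* is a random vector $\beta\in\mathbb R^{\mathcal I}$ that has finite second moments and is not almost surely zero. Put $g_{ij}=\mathbb E[\beta_i\phi_i(x_j)\cdot\beta_j\phi_j(x_j)]$, and call $j$ a *member* if $g_{jj}>0$. The group defect $\rho$ is the least $r\ge0$ such that every random group has a member $j$ with

$$\sum_i(g_{ij})_-\le e^{2r}\sum_i(g_{ij})_+.\tag{1}$$

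Here $t_\pm=\max(\pm t,0)$. Thus some member must be opposed by the group at most $e^{2r}$ times as much as it is supported. Taking $j$ with the largest $\mathbb E\beta_j^2$ shows that $\rho$ is finite.

**Theorem 8.** *Every regular explanation satisfies*

$$\max(\kappa/2,\ \rho)\ \le\ \operatorname{dist}(\phi)\ \le\ \kappa+\rho.$$

*For all $\kappa_0,\rho_0\ge0$, the supremum of $\operatorname{dist}(\phi)$ over all $n$ and all regular $\phi$ with $\kappa\le\kappa_0$ and $\rho\le\rho_0$ equals $\kappa_0+\rho_0$.*

One might hope to use irreducibility, or deterministic groups, in place of $\rho$. The next theorem shows that this fails. Let $R$ be the largest eigenvalue of the symmetric matrix with entries $\sqrt{|A_{ij}A_{ji}|/|A_{ii}A_{jj}|}$, for $i,j\in\mathcal I$.

**Theorem 9.** *(a) If a regular explanation satisfies irreducibility, then $\operatorname{dist}(\phi)\le R\kappa/2\le n\kappa/2$.*

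*(b) For every $L>0$ there is a sequence of regular explanations, with $n\to\infty$, that satisfy both irreducibility and group self-explanation and have*

$$\kappa=O_L(n^{-1/2}),\qquad R=O_L(n^{1/2}),\qquad\operatorname{dist}(\phi)\ge L.$$

These examples satisfy four of the axioms of [1] exactly and the fifth with vanishing error, yet stay far from the class. They also show that $R$ in (a) cannot be replaced by any function that is $o(R)$.

### 4.2 Error 2: Relative Error in RKHS Norm

Now let $c$ be arbitrary. Put $\mathcal J=\{i:\phi_i\not\equiv0\}$ and

$$\Delta(\phi)=\inf_{K:\,V\subseteq\mathcal H_K}\ \max_{i\in\mathcal J}\ \min_{\alpha\in\mathbb R^c}\frac{\|\phi_i-K(\cdot,x_i)\alpha\|_K}{\|\phi_i\|_K}.$$

**Definition 10 (Parsimony defect).** The parsimony defect $\tau$ is the supremum of those $t\in[0,1]$ for which there are $u_i\in V_i$ and weights $p_i\ge0$, not all zero, with

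$$\sum_{i\in\mathcal J}p_i\,q(\phi_i+u_i)^2\le(1-t)\sum_{i\in\mathcal J}p_i\,q(\phi_i)^2\qquad\text{for every query } q.\tag{2}$$

So $\tau$ is the fraction of weighted squared attribution that can be removed from all queries at once.

**Theorem 11.** *Every continuous explanation satisfies $\Delta(\phi)^2=\tau$.*

## 5 Number of Kernels for Generalized Representers

Consider explanations of the form $\phi_i=\sum_{t=1}^TK_t(\cdot,x_i)\alpha_{it}$. Call the sum *aligned* if $\alpha_{it}=\lambda_{it}a_i$ for vectors $a_i\in\mathbb R^c$ and scalars $\lambda_{it}\ge0$.

As observed in [1], TracInCP is a sum of this form with one neural tangent kernel per checkpoint. For a smooth binary classifier with logistic loss it is aligned, because each $\alpha_{it}$ has the sign of the label.

**Theorem 12.** *Let $c\ge1$.*

*(a) An explanation is a finite sum of generalized representers iff it is continuous.*

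*(b) It is a finite aligned sum iff it satisfies continuity and self-explanation.*

*In both cases $T=2$ suffices.*

The kernels constructed here need not be neural tangent kernels. The theorem shows that the multiple-kernel form by itself imposes no further constraint.

## 6 Conclusion and Future work

We have characterized generalized representers for every output dimension and any number of kernels, and proved stability with optimal constants. Two questions remain. Under irreducibility, Theorem 9 only places the tolerable cycle defect between the orders $n^{-1}$ and $n^{-1/2}$. Also, our approximations may change $\sum_i\phi_i$, and we have not determined the cost of preserving efficiency exactly.

## Appendix A Overview

Section B.1 contains three shared lemmas. The results are then proved in the order in which they were stated.

We fix continuous functions $b_j:\mathbb R^d\to[0,1]$ with disjoint supports and $b_j(x_j)=1$. A matrix $A$ then defines the continuous scalar explanation $\phi_i=\sum_jA_{ij}b_j$. For $m$ a power of two, $H_m$ is the Sylvester Hadamard matrix. It is symmetric, has entries $\pm1$ with sum $m$, and has operator norm $\sqrt m$.

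## Appendix B Proof of Theoretical Results

### B.1 Preliminaries

The space $V$ is finite-dimensional and queries separate its elements. Hence every linear functional on $V$ is given by a query. In particular, if $V$ has an inner product with orthonormal basis $(\psi_a)$, then the functionals $q_a=\langle\psi_a,\cdot\rangle$ are queries, and

$$\sum_aq_a(u)q_a(v)=\langle u,v\rangle\qquad(u,v\in V).\tag{3}$$

**Lemma 13.** *Let $\phi$ be continuous. Every inner product on $V$ makes it the RKHS of a kernel $K$, and then $V_i^\perp=\{K(\cdot,x_i)\alpha:\alpha\in\mathbb R^c\}$.*

*Proof.* The kernel $K(x,z)=\sum_a\psi_a(x)\psi_a(z)^\top$ has the reproducing property on $V$. By that property, $u(x_i)=0$ iff $u$ is orthogonal to every $K(\cdot,x_i)\alpha$. ∎

**Lemma 14.** *Let $\phi$ be continuous and let $\alpha_i\in\mathbb R^c$. Suppose that the matrix $G_{ij}=\alpha_j^\top\phi_i(x_j)$ is symmetric PSD, and that $G\beta=0$ implies $\sum_i\beta_i\phi_i\equiv0$. Then $\phi_i=K(\cdot,x_i)\alpha_i$ for some kernel $K$.*

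*Proof.* Let $\Phi(x)$ be the matrix with columns $\phi_i(x)$. Put $K(x,z)=\Phi(x)G^+\Phi(z)^\top$, where $G^+$ is the pseudoinverse. This is a kernel. Since $\Phi(x_i)^\top\alpha_i=Ge_i$ and $e_i-G^+Ge_i\in\ker G$,

$$K(x,x_i)\alpha_i=\Phi(x)G^+Ge_i=\Phi(x)e_i=\phi_i(x).\qquad∎$$

Under self-explanation, we apply this lemma to the active samples and set $\alpha_i=0$ for the others.

For $c=1$, a *scaling* of $A$ is a matrix $B=(A_{ij}\alpha_j)_{i,j\in\mathcal I}$ with $\operatorname{sign}\alpha_j=\operatorname{sign}A_{jj}$. Its diagonal is positive.

**Lemma 15.** *A nonzero regular explanation has a scaling with $\operatorname{sign}B_{ij}=\operatorname{sign}B_{ji}$ and $|B_{ij}|\le e^\kappa|B_{ji}|$ for all $i,j\in\mathcal I$.*

*Proof.* Give each pair $i,j\in\mathcal I$ with $A_{ij}\ne0$ the weight $\log|A_{ij}/A_{ji}|-\kappa$. Closed walks have nonpositive weight. Thus the supremum $h_i$ of the weights of walks starting at $i$, including the empty walk, is finite. Prepending a step gives

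$$h_i\ge\log|A_{ij}/A_{ji}|-\kappa+h_j.$$

Take $\alpha_j=\operatorname{sign}(A_{jj})e^{h_j}$. The displayed inequality gives the bound, and symmetric sign gives the signs. ∎

### B.2 Proof of Proposition 1

(a) Take $K\equiv1$ and $\alpha_1=-1$. The only principal minor is $-1$.

(b) Self-explanation and symmetric zero follow from $|\phi(z\to x)|=|zx|$. We have $\phi(z\to x)=\operatorname{sign}(z)S(z,x)$, where $S(z,x)=-|zx|$ if both arguments are negative and $S(z,x)=|zx|$ otherwise. As $S$ is symmetric, the cycle axiom holds.

The symmetric part of $\phi$ is the kernel $z_+x_++z_-x_-$. A real matrix with PSD symmetric part has no negative real eigenvalue, so its determinant is nonnegative. This gives irreducibility.

On $\{1,-1\}$ we have $A_{11}A_{22}A_{12}A_{21}=-1$. For a generalized representer this product is $\alpha_1^2\alpha_2^2K_{11}K_{22}K_{12}^2\ge0$, where $K_{ij}=K(x_i,x_j)$.

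(c) Here $A$ is the all-ones matrix, so the axioms hold. The function $u=\phi_2-\phi_1$ is nonzero and vanishes at $x_1$ and $x_2$. A representation would give $\|u\|_K^2=\alpha_2u(x_2)-\alpha_1u(x_1)=0$. ∎

### B.3 Proof of Theorem 5

The zero explanation satisfies all the conditions, so assume $V\ne0$.

**(i) implies (ii):** Continuity is clear. Give $V$ the inner product of $\mathcal H_K$. For $u_i\in V_i$, consider the quadratic form $Q(q)=\sum_iq(\phi_i)q(u_i)$ on the dual of $V$. By (3), its trace in the basis $(q_a)$ is

$$\sum_i\langle\phi_i,u_i\rangle_K=\sum_i\alpha_i^\top u_i(x_i)=0.$$

A negative semidefinite form with zero trace is zero.

**(ii) implies (i):** Choose coordinates on $V$ and consider the linear space of symmetric matrices

$$\mathcal L=\Big\{\sum_i(\phi_iu_i^\top+u_i\phi_i^\top):u_i\in V_i\Big\}.$$

By parsimony, $\mathcal L$ contains no nonzero semidefinite matrix. It can therefore be strictly separated from the compact convex set of PSD matrices of trace one. This gives a symmetric $G$ orthogonal to $\mathcal L$ with $\operatorname{tr}(GZ)>0$ on that set.

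Thus $G$ is positive definite, and $\phi_i^\top Gu=0$ for all $u\in V_i$. Apply Lemma 13 to the inner product $G$.

**(i) implies (iii):** Continuity and the cycle identity are immediate. We have

$$A_{ij}A_{jj}=\alpha_i\alpha_jK_{ij}K_{jj},\qquad A_{ji}A_{ii}=\alpha_i\alpha_jK_{ij}K_{ii}.$$

If $K_{ij}\ne0$, then $K_{ii},K_{jj}>0$. Symmetric sign follows.

Since $\|\phi_j\|_K^2=\alpha_jA_{jj}$, inactive samples have $\phi_j\equiv0$. For $u=\sum_j\beta_j\phi_j$ we therefore get

$$\|u\|_K^2=\sum_{j\in\mathcal I}\beta_j\alpha_ju(x_j)=\sum_{j\in\mathcal I}\frac{\beta_jA_{jj}\,u(x_j)}{K_{jj}}.$$

If every term is nonpositive, then $u\equiv0$.

**(iii) implies (i):** The explanation is regular and $\kappa=0$. Lemma 15 gives a symmetric scaling $B$. Suppose $B\beta=\lambda\beta$ with $\beta\ne0$ and $\lambda\le0$, and put $u=\sum_{i\in\mathcal I}\beta_i\phi_i$. For $j\in\mathcal I$ we have $\alpha_ju(x_j)=\lambda\beta_j$, so

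$$\beta_jA_{jj}\,u(x_j)=\lambda\beta_j^2A_{jj}/\alpha_j\le0.$$

Group self-explanation gives $u\equiv0$, and hence $\lambda=0$. This verifies both hypotheses of Lemma 14.

**Independence:** With $n=1$, the indicator of $\{x_1\}$ violates only continuity. The example in Proposition 1(c) violates only group self-explanation.

Any $A$ with positive definite symmetric part satisfies group self-explanation, because the premise of that axiom gives $\beta^\top A\beta\le0$. Hence

$$\begin{pmatrix}1&1\\-1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}4&2&1\\1&4&2\\2&1&4\end{pmatrix}$$

violate only symmetric sign and only symmetric cycle, respectively. ∎

### B.4 Proof of Theorem 8

Put $F_r(t)=e^rt_+-e^{-r}t_-=\max_{|\theta|\le r}e^\theta t$. The second moment matrices $Z$ of random groups are exactly the nonzero PSD matrices. For any scaling $B$, condition (1) reads:

$$\text{there is a } j \text{ with } Z_{jj}>0\ \text{ and }\ \sum_iF_r(Z_{ij}B_{ij})\ge0.\tag{4}$$

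We record two consequences.

- **(F1)** If some scaling has PSD symmetric part, then $\rho=0$. Indeed, $\sum_j\sum_iZ_{ij}B_{ij}\ge0$, and indices with $Z_{jj}=0$ contribute nothing.
- **(F2)** If $\phi$ and $\hat\phi$ are $\delta$-close, then $\rho(\phi)\le\rho(\hat\phi)+\delta$. This follows from $F_r(e^\theta t)\le F_{r+\delta}(t)$ for $|\theta|\le\delta$.

**Lower bound:** Let $\phi$ be $\delta$-close to a generalized representer. The latter has the PSD scaling $(\alpha_i\alpha_jK_{ij})$, so $\rho\le\delta$ by (F1) and (F2). Each logarithm in Definition 6 differs by at most $2\delta$ between the two explanations, so $\kappa\le2\delta$.

**Upper bound:** Condition (4) controls only one member of each group. The next lemma turns it into an inequality for the whole group.

**Lemma 16.** *Let $Z$ be PSD. Suppose (4) holds for every nonzero $WZW$ with $W$ nonnegative diagonal. Then the symmetric matrix*

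$$M_{ij}=\max\{F_r(Z_{ij}B_{ij}),\,F_r(Z_{ij}B_{ji})\}$$

*satisfies $\sum_{i,j}M_{ij}\ge0$.*

*Proof.* Otherwise the minimum $\lambda$ of $w^\top Mw$ over nonnegative unit vectors is negative. At a minimizer, the Lagrange condition gives $(Mw)_j=\lambda w_j$ whenever $w_j>0$. Let $Z'_{ij}=w_iw_jZ_{ij}$. For every such $j$,

$$\sum_iF_r(Z'_{ij}B_{ij})\le w_j(Mw)_j=\lambda w_j^2<0.$$

In particular $Z'\ne0$. As $Z'_{jj}>0$ forces $w_j>0$, this contradicts (4). ∎

Take $B$ from Lemma 15 and $r=\rho$. Let $\mathcal B$ be the compact convex set of symmetric matrices $G$ with

$$G_{ij}\in\operatorname{conv}\{e^{\pm\rho}B_{ij},\ e^{\pm\rho}B_{ji}\}\qquad(i,j\in\mathcal I).$$

For every PSD $Z$, Lemma 16 gives $\max_{G\in\mathcal B}\operatorname{tr}(ZG)=\sum_{i,j}M_{ij}\ge0$. If $\mathcal B$ missed the PSD cone, strict separation would give a PSD $Z$ for which this maximum is negative. So $\mathcal B$ contains a PSD matrix $G$. By Lemma 15, $G_{ij}=e^{\theta_{ij}}B_{ij}$ with $|\theta_{ij}|\le\kappa+\rho$. The following lemma completes the bound.

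**Lemma 17.** *Let $B$ be a scaling for a regular $\phi$. If $G_{ij}=e^{\theta_{ij}}B_{ij}$ is symmetric PSD and all $|\theta_{ij}|\le\delta$, then $\operatorname{dist}(\phi)\le\delta$.*

*Proof.* Increase each $\theta_{ii}$ by $\varepsilon>0$. This makes $G$ positive definite. Put $\hat\phi_i=\exp\big(\sum_{j\in\mathcal I}\theta_{ij}b_j\big)\phi_i$ for $i\in\mathcal I$, and $\hat\phi_i=0$ otherwise.

Then $\hat\phi$ is continuous and $(\delta+\varepsilon)$-close to $\phi$, and $\alpha_j\hat\phi_i(x_j)=G_{ij}$. By Lemma 14 it is a generalized representer. Let $\varepsilon\to0$. ∎

**Optimality:** Let $n=2m$, $H=H_m$ and $\lambda=m^{-7/8}$. Define

$$A=\begin{pmatrix}I&X\\Y^\top&I\end{pmatrix},\qquad X_{ij}=\lambda H_{ij}e^{\rho_0H_{ij}},\qquad Y_{ij}=\lambda H_{ij}e^{(\kappa_0+\rho_0)H_{ij}}.$$

This explanation is regular and has $\kappa\le\kappa_0$.

To bound $\rho$, let $A^0,X^0,Y^0$ be obtained by setting $\rho_0=0$. Then $\|X^0\|=m^{-3/8}$ and $\|Y^0\|\le e^{\kappa_0}m^{1/8}$. Multiply the last $m$ columns of $A^0$ by $\sqrt m$. The symmetric part of this scaling has diagonal blocks $I$ and $\sqrt m\,I$, and an off-diagonal block of norm at most $e^{\kappa_0}m^{1/8}$. It is positive definite once $e^{2\kappa_0}m^{1/4}<m^{1/2}$. For such $m$, (F1) and (F2) give $\rho\le\rho_0$.

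Now fix $\delta<\kappa_0+\rho_0$, and suppose a $\delta$-close generalized representer has matrix $\hat A_{ij}=\alpha_iK_{ij}$. All $\alpha_i$ are positive. Let $\Sigma=\sum_{i\le m<j}\hat A_{ji}$. At least half the entries of $H$ are positive, so

$$\Sigma\ge\lambda m^2\sinh(\kappa_0+\rho_0-\delta)=m^{9/8}\sinh(\kappa_0+\rho_0-\delta).$$

On the other hand, $\Sigma=\big\langle\sum_{i\le m}K(\cdot,x_i),\sum_{j>m}\alpha_jK(\cdot,x_j)\big\rangle_K$. The terms within each sum are orthogonal, because zeros of $A$ remain zeros of $\hat A$. Also $\alpha_j/\alpha_i=\hat A_{ji}/\hat A_{ij}\le e^{\kappa_0+2\delta}$ for $i\le m<j$. By Cauchy–Schwarz,

$$\Sigma^2\le\sum_{i\le m<j}K_{ii}\alpha_j^2K_{jj}=\sum_{i\le m<j}\hat A_{ii}\hat A_{jj}\frac{\alpha_j}{\alpha_i}\le m^2e^{\kappa_0+4\delta}.$$

The two estimates conflict for large $m$. Hence $\operatorname{dist}(\phi)\ge\delta$ for large $m$. ∎

### B.5 Proof of Theorem 9

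We use the following theorem of Fiedler and Pták [9]. If all principal minors of a real matrix $P$ are nonnegative, then every $\beta\ne0$ has an index $j$ with $\beta_j\ne0$ and $\beta_j(P\beta)_j\ge0$. If all are positive, the inequality can be taken strict.

**Part (a):** Take $B$ from Lemma 15. All $\alpha_j$ are positive, so $B^\top$ has nonnegative principal minors. Hence (4) holds with $r=0$ for every PSD $Z$ of rank one.

Put $S_{ij}=\operatorname{sign}(B_{ij})\sqrt{B_{ij}B_{ji}}$. Both $B_{ij}$ and $B_{ji}$ are within a factor $e^{\kappa/2}$ of $S_{ij}$. Lemma 16 with $Z=\beta\beta^\top$ gives

$$0\le\sum_{i,j}F_{\kappa/2}(\beta_i\beta_jS_{ij})=\cosh(\kappa/2)\,\beta^\top S\beta+\sinh(\kappa/2)\sum_{i,j}|\beta_i\beta_jS_{ij}|.$$

The matrix defining $R$ has entries $|S_{ij}|/\sqrt{S_{ii}S_{jj}}$. So the last sum is at most $R\sum_iS_{ii}\beta_i^2$, and

$$G=S+R\tanh(\kappa/2)\operatorname{diag}(S)$$

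is PSD. The $2\times2$ minors show that those entries are at most one, and the diagonal ones equal one. Thus $1\le R\le n$. Since $\log(1+R\tanh(\kappa/2))\le R\kappa/2$, Lemma 17 applies with $\delta=R\kappa/2$.

**Part (b):** We start from a small, very asymmetric matrix with positive principal minors. We then replace each index by many copies and hide the asymmetry under symmetric noise. Fix a power of two $k$ with $\frac14\log(k/4)\ge L$.

*Step 1: the small matrix.* Partially specify a $2k\times2k$ matrix $C$ by giving it unit diagonal and setting

$$C_{a,k+b}=C_{k+b,a}=\tfrac12(H_k)_{ab}\qquad(a,b\in[k]).$$

Its fully specified principal minors are $1$ and $3/4$. Following [15], fill in the remaining pairs one at a time as $(C_{ab},C_{ba})=(t,-t)$. Each newly specified principal minor is a quadratic in $t$. Its leading coefficient is the positive minor obtained by deleting $a$ and $b$, with the empty minor equal to $1$. Taking $t$ large at each step makes all principal minors of $C$ positive.

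*Step 2: the large matrix.* Let $E$ be the symmetric $0/1$ matrix marking the positions just filled, so that $\|E\|\le k$. For $m$ a power of two and $J_m$ the all-ones matrix, put

$$A^0=I+(C-I)\otimes\frac{J_m}m,\qquad A=A^0+\eta\,E\otimes\frac{H_m}{\sqrt m},\qquad n=2km.$$

Every principal submatrix of $A^0$ has the form $I+U(C-I)U^\top$, where $P=U^\top U$ is diagonal with entries in $[0,1]$. Its determinant is $\det(I+(C-I)P)$. This is affine in each $P_{aa}$, and at each vertex of the cube it is a principal minor of $C$. It is therefore positive on the whole cube.

The inverse of the submatrix is

$$I-U\big(I+(C-I)P\big)^{-1}(C-I)U^\top.$$

By compactness of the cube, its norm is at most a constant $N$ depending only on $C$. Fix $0<\eta<1/(kN)$. No principal submatrix becomes singular on the segment from $A^0$ to $A$, so all principal minors of $A$ are positive. Irreducibility follows, and so does group self-explanation by [9].

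*Step 3: the defects.* The matrix $A$ has unit diagonal and is symmetric outside the blocks marked by $E$. Within those blocks, opposite entries are $C_{ab}/m\pm\eta/\sqrt m$ and $C_{ba}/m\pm\eta/\sqrt m$, with the same choice of sign. For large $m$ they have the same sign and ratio $1+O_L(m^{-1/2})$. Thus $\phi$ is regular and $\kappa=O_L(m^{-1/2})$. All off-diagonal entries are $O_L(m^{-1/2})$, so $R=O_L(\sqrt m)$.

*Step 4: the distance.* Suppose a $\delta$-close generalized representer has matrix $\hat A_{ij}=\alpha_iK_{ij}$. All $\alpha_i$ are positive. The unit vectors $\xi_i=K(\cdot,x_i)/\sqrt{K_{ii}}$ satisfy

$$\langle\xi_i,\xi_j\rangle=\operatorname{sign}(A_{ij})\sqrt{\frac{\hat A_{ij}\hat A_{ji}}{\hat A_{ii}\hat A_{jj}}}.$$

The diagonal blocks of $A$ are identity matrices, so the $m$ vectors in each block are orthonormal. Let $\zeta_a$ be the sum of the vectors in block $a$, divided by $\sqrt m$. Then $\zeta_a$ is a unit vector, and $(H_k)_{ab}\langle\zeta_a,\zeta_{k+b}\rangle\ge e^{-2\delta}/2$ for $a,b\in[k]$. Summing,

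$$\frac{k^2e^{-2\delta}}2\le\sum_{a,b}(H_k)_{ab}\langle\zeta_a,\zeta_{k+b}\rangle\le k\|H_k\|=k^{3/2}.$$

Hence $\delta\ge\frac14\log(k/4)\ge L$. ∎

### B.6 Proof of Theorem 11

**Proof that $\tau\le\Delta^2$:** Take $K$ with $V\subseteq\mathcal H_K$, and let $\delta$ be its maximal relative error in the definition of $\Delta$. For $u_i\in V_i$, the functions $\phi_i+u_i$ and $\phi_i$ have the same projection onto $\{K(\cdot,x_i)\alpha\}$. Therefore

$$\|\phi_i+u_i\|_K^2\ge(1-\delta^2)\|\phi_i\|_K^2.$$

Summing (2) over the queries in (3) gives $\sum_ip_i\|\phi_i+u_i\|_K^2\le(1-t)\sum_ip_i\|\phi_i\|_K^2$. So $t\le\delta^2$.

**Proof that $\Delta^2\le\tau$:** By Lemma 13, $\Delta\le1$. It suffices to prove $\Delta^2\le t$ whenever $\tau<t<1$. Choose coordinates on $V$. Let $\mathcal S$ be the compact set consisting of the matrices $vv^\top$ with $|v|=1$, together with the matrices

$$(s\phi_i+u)(s\phi_i+u)^\top-(1-t)s^2\phi_i\phi_i^\top\qquad(i\in\mathcal J,\ u\in V_i,\ s^2+|u|^2=1).$$

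We claim that $0\notin\operatorname{conv}\mathcal S$. Suppose a convex combination vanishes. Let its terms of the second kind have coefficients $\mu_{il}>0$ and parameters $(i,s_{il},u_{il})$, and put $p_i=\sum_l\mu_{il}s_{il}^2$. If all $p_i$ vanish, then every matrix in the combination is PSD of trace one, which is impossible.

Otherwise put $u_i=p_i^{-1}\sum_l\mu_{il}s_{il}u_{il}$ when $p_i>0$, and $u_i=0$ when $p_i=0$. Then $p_i(\phi_i+u_i)=\sum_l\mu_{il}s_{il}(s_{il}\phi_i+u_{il})$. For every query $q$,

$$\sum_ip_i\,q(\phi_i+u_i)^2\le\sum_{i,l}\mu_{il}\,q(s_{il}\phi_i+u_{il})^2\le(1-t)\sum_ip_i\,q(\phi_i)^2.$$

The first step is Cauchy–Schwarz, and the second uses that the combination vanishes. This contradicts $t>\tau$ and proves the claim.

Strict separation now gives a symmetric $G$ with $\operatorname{tr}(GS)>0$ for all $S\in\mathcal S$. The matrices $vv^\top$ show that $G$ is an inner product on $V$. The other matrices show that, in its norm,

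$$\|\phi_i+u\|^2>(1-t)\|\phi_i\|^2\qquad(i\in\mathcal J,\ u\in V_i).$$

So the projection of $\phi_i$ onto $V_i$ has squared norm less than $t\|\phi_i\|^2$. By Lemma 13, that squared norm is $\min_\alpha\|\phi_i-K(\cdot,x_i)\alpha\|_K^2$. ∎

### B.7 Proof of Theorem 12

**Necessity:** Continuity is clear. If an aligned sum has $\phi_i(x_i)=0$, then

$$0=a_i^\top\phi_i(x_i)=\sum_t\lambda_{it}\|K_t(\cdot,x_i)a_i\|_{K_t}^2.$$

Every term vanishes, so $\phi_i\equiv0$.

**Sufficiency:** In case (a), use all indices and let each $a_j$ be a fixed unit vector. In case (b), use only active indices, let $a_j=\phi_j(x_j)$, and give the other samples zero importance.

Put $B_{ij}=a_j^\top\phi_i(x_j)$ and $w_i=s^i$ with $s>1$. For $i\ne j$ define

$$G_{ij}=\frac{B_{ij}/w_i-B_{ji}/w_j}{w_i^{-2}-w_j^{-2}},\qquad G'_{ij}=\frac{w_iB_{ij}-w_jB_{ji}}{w_i^2-w_j^2}.$$

These entries are symmetric in $i,j$ and satisfy

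$$B_{ij}=G_{ij}/w_i+w_iG'_{ij}.\tag{5}$$

We choose the diagonals so that (5) also holds for $i=j$.

In case (a), take $G_{ii}=w_i(B_{ii}+N)$ and $G'_{ii}=-N/w_i$. For large $N$, both $G$ and $-G'$ are positive definite.

In case (b), take $G_{ii}=w_iB_{ii}/2$ and $G'_{ii}=B_{ii}/(2w_i)$. The matrices $(G_{ij}/\sqrt{w_iw_j})$ and $(\sqrt{w_iw_j}\,G'_{ij})$ have diagonal entries $|a_i|^2/2>0$ and off-diagonal entries $O(s^{-1/2})$. For large $s$, both $G$ and $G'$ are therefore positive definite.

Finally, define the continuous functions

$$h_i=\sum_jG'_{ij}\,b_j\frac{a_j}{|a_j|^2},\qquad g_i=w_i(\phi_i-w_ih_i).$$

Then $a_j^\top h_i(x_j)=G'_{ij}$, and $a_j^\top g_i(x_j)=G_{ij}$ by (5). Let $\sigma=-1$ in case (a) and $\sigma=1$ in case (b). Lemma 14 gives kernels with $g_i=K_1(\cdot,x_i)a_i$ and $\sigma h_i=K_2(\cdot,x_i)a_i$. Hence

$$\phi_i=K_1(\cdot,x_i)\,\frac{a_i}{w_i}+K_2(\cdot,x_i)\,\sigma w_ia_i,$$

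and this sum is aligned in case (b). ∎
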